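# Limits of Certified Evaluation for Generic LP Models: From Optimal Values to Formulation Isomorphism at Minimum Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Generated optimization models are graded either by their optimal values or, as in ORGEval, by isomorphism with a reference. The first test can accept wrong models, and the second can reject correct ones. We study how far this gap can be closed for the reference $\min\{c^\top x: Ax\le b,\ x\ge0\}$ with data $(b,c)$. Here $A$ is an $m\times n$ matrix with $m,n\ge3$ and no singular square submatrix. Candidates are minimization LPs whose coefficients are rational functions of the data.

We prove that a candidate with the right optimal value, finite or infinite, on almost all real data needs at least $m+n$ inequalities. If it has exactly $m+n$, it is affinely equivalent to the reference on almost all solvable data, and ORGEval accepts it there after one normalization step.

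The conclusion is robust for candidates whose simplex tableau is at most $m\times n$. Let $\delta=mn/((m+n)(m+n-1))$. Then $O(\delta^{-1}\log(1/\varepsilon))$ exact solver runs on suitable independent random data certify equivalence on those data with error $\varepsilon$, up to a transposition that is unavoidable when $m=n$. No sampling density improves this number by more than a constant factor. Examples show that uniqueness can fail with one more inequality, or when $A$ has singular submatrices.

## 1. Introduction

A benchmark for language models depends on an oracle that decides which outputs are correct. When a task has many correct answers, one needs to know both what the oracle certifies and which correct answers it misses.

Optimization modeling is such a task. A model maps data to optimization instances, and Wang et al. (2026) formalize two ways to compare a generated model with a reference. *Execution correctness* compares optimal values. *Formulation isomorphism* compares coefficients up to reordering. Their examples show that equal values on one instance do not establish structural correctness. Their evaluator, ORGEval, decides isomorphism by the Weisfeiler–Lehman (WL) test on *symmetric decomposable* (SD) instances. As they note, it rejects valid reformulations, such as those that add slack variables.

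This leaves two questions. Which correct models does an isomorphism test miss? How much structure can optimal values certify when the data vary? Later evaluators accept more reformulations by searching for a variable mapping or a formal proof (Nguyen et al., 2026; Robbins et al., 2026), but a failed search is inconclusive. To our knowledge, no earlier result in this line derives the existence of a mapping from optimal values alone.

In this work, we obtain such a result for generic LP references and candidates that are no larger than the reference. The difficulty is that a candidate may use arbitrary rational functions of the data, and nothing indicates which of its inequalities matches which reference inequality. Solver runs reveal only an unlabeled set of basis values. We recover the labels from a classical six-term relation in projective geometry, even when some of the values are missing.

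Our contributions, for LP candidates with rational data dependence, are as follows. "Generic" means $m,n\ge3$ and no singular square submatrix.

- For every $A$, a candidate that is correct on almost all real data needs a tableau with at least $m$ rows and $n$ columns (Section 3.1).
- For generic $A$, such a candidate with $m+n$ inequalities is affinely equivalent to the reference on almost all solvable data (Section 3.2).
- For generic $A$ and tableaux of size at most $m\times n$, we determine within a constant factor how many independent random solver runs certify equivalence up to transposition (Sections 3.3 and 4.1).
- We construct correct but inequivalent models when the size bound or genericity is dropped (Section 4.2).

All comparisons use exact arithmetic, and integer variables are not covered. Earlier work is discussed in Appendix A.

## 2. Background and Problem Formulation

### 2.1. Background

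Fix $A\in\mathbb R^{m\times n}$. The reference model is
$$\mathcal M^*(\theta):\quad \min\ c^\top x\quad\text{s.t.}\quad Ax\le b,\ x\ge 0,\qquad \theta=(b,c)\in\mathbb R^{m+n}.\tag{1}$$
Up to signs, this is the diet or production planning problem. The blending model of Wang et al. (2026, Example D.5) takes this form after a substitution, up to an objective constant.

We call $A$ **generic** if $m,n\ge3$ and every square submatrix is nonsingular. If $A$ is also data, our results apply to almost every fixed value of it. Throughout, "almost every" (a.e.) refers to Lebesgue measure.

We use simplex dictionaries (Chvátal, 1983). Consider a standard form
$$\min\ d+\kappa^\top z\quad\text{s.t.}\quad Gz=h,\ z\ge0,\tag{2}$$
where $G$ has full row rank. A *basis* is a column set $B$ with $G_B$ invertible. Its dictionary is
$$z_i=\beta_i-\sum_{j\notin B}t_{ij}z_j\quad(i\in B),\qquad \text{objective}=w(B)+\sum_{j\notin B}\gamma_jz_j.\tag{3}$$
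We call $w(B)$ its *value*, and call $B$ *optimal* if $\beta\ge0$ and $\gamma\ge0$. The optimum is finite exactly when an optimal basis exists, and then equals its value.

The set $\tilde B=B-i+j$ is a basis exactly when $t_{ij}\ne0$. In that case, with tildes marking the new dictionary,
$$w(\tilde B)-w(B)=\frac{\beta_i\gamma_j}{t_{ij}}=\tilde\beta_j\gamma_j=-\beta_i\tilde\gamma_i.\tag{4}$$

The reference has $G=[A\ I]$, $h=b$, $\kappa=(c,0)$ and $d=0$. We write $E$ for its column set and $v(B)$ for its basis values. For generic $A$, every $m$-subset $B\subseteq E$ is a basis, and $\theta\mapsto(\beta,\gamma)$ is a linear bijection. The **region** of $B$ is the open cone $R_B=\{\theta:\beta>0,\ \gamma>0\}$. Up to a null set, these regions partition the **solvable** data, on which the reference optimum is finite.

### 2.2. Problem Formulation

#### 2.2.1. Definitions for Candidate Models

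**Definition 2.1 (Candidate).** A candidate is a minimization LP whose coefficients, including an objective constant, lie in the field $K=\mathbb R(\theta)$ of rational functions. It may have any number of variables and equations. Variable bounds count as inequalities.

This covers code that computes coefficients by arithmetic. Some restriction is necessary, since code that branches on the data could solve (1) itself and output a constant.

Let $z$ be the vector of slacks of the candidate's inequalities. If the equations are inconsistent over $K$, or the objective on their solution set is not a function of $z$, then the candidate almost never has a finite optimum. We discard such candidates. For all others, Gaussian elimination over $K$ gives a standard form (2) in $z$, valid for a.e. $\theta$.

If $G$ has size $m'\times(m'+n')$, the candidate has **shape** $(m',n')$. Thus it has $m'+n'$ inequalities, and its tableau $(t_{ij})$ is $m'\times n'$. A model with $n'$ nonnegative variables and $m'$ further inequalities has this shape.

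#### 2.2.2. Solver-Based Correctness

**Definition 2.2 (Correctness).** Following Wang et al., a candidate is *execution-correct* at a solvable $\theta$ if its optimum equals that of $\mathcal M^*(\theta)$. We call it **exact** if the two optima agree in $[-\infty,+\infty]$ for a.e. $\theta\in\mathbb R^{m+n}$.

#### 2.2.3. Structure-Based Correctness

**Definition 2.3 (Affine Equivalence).** Two instances are *affinely equivalent*, or simply **equivalent**, if a permutation and positive scaling of the slack coordinates maps one space $\{Gz=h\}$ onto the other and preserves the objective on it.

This notion absorbs renaming, slack variables, changes of units, invertible affine substitutions and recombination of equations.

**Definition 2.4 (Normal Form).** An instance is *nondegenerate* if some basis has $\beta>0$ and $\gamma>0$. Its *normal matrix* and *normal form* are then
$$N_{ij}=\frac{t_{ij}}{\beta_i\gamma_j},\qquad\qquad \min\{\mathbf 1^\top\xi:\ N\xi\le\mathbf 1,\ \xi\ge0\}.$$
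Another nondegenerate instance is a **transpose** of it if the optima agree and its normal matrix is $N^\top$ up to row and column permutations.

**Lemma 2.5.** *(i) Two nondegenerate instances are equivalent if and only if their optima agree and their normal matrices agree up to row and column permutations.*

*(ii) For generic $A$ and a.e. solvable $\theta$, the reference is nondegenerate, its normal matrix has distinct entries, and its normal form is SD.*

The proof is in Appendix B.1.

## 3. Methodology

In this section, we bound the size of a correct model from below and describe the models that attain the bound. We then turn that description into a guarantee for solver-based evaluation.

### 3.1. A Lower Bound on Model Size

**Theorem 3.1.** *For every $A\in\mathbb R^{m\times n}$, an exact candidate has shape $(m',n')$ with $m'\ge m$ and $n'\ge n$. In particular, it has at least $m+n$ inequalities.*

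Rows therefore cannot be traded for columns, however many columns are offered. The proof is in Appendix B.2.

### 3.2. Completeness of Isomorphism Testing at Minimum Size

**Theorem 3.2.** *Let $A$ be generic. An exact candidate with at most $m+n$ inequalities is equivalent to the reference at a.e. solvable $\theta$.*

The proof is in Appendix B.6. The theorem leads to the following extension of ORGEval.

**Algorithm 1** Normalized Equivalence Detection

**Require:** A candidate instance and a nondegenerate reference instance.

1. Put both instances in standard form and solve them.
2. If the optima differ, or the candidate's optimal basis has a zero $\beta_i$ or $\gamma_j$, **return** Not equivalent.
3. **Return** the verdict of ORGEval on the two normal forms.

ORGEval correctly decides isomorphism to an SD reference (Wang et al., 2026, Theorem 3.3 and Algorithm 1). By Lemma 2.5, for generic $A$ the algorithm above decides equivalence at a.e. solvable $\theta$. By Theorem 3.2, it almost surely accepts every exact candidate with at most $m+n$ inequalities, when solvable data are drawn from a density. Within this class, a rejection shows that the model is wrong on a set of positive measure. The price is one LP solve per instance.

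### 3.3. A Structural Certificate from Solver Runs

A candidate **fails** a region if it is execution-correct on only a null subset of it. Put
$$\delta=\delta(m,n)=\frac{mn}{(m+n)(m+n-1)}.$$

**Theorem 3.3.** *Let $A$ be generic, and let a candidate have shape $(m',n')$ with $m'\le m$ and $n'\le n$. At least one of the following holds.*

*(a) The candidate fails more than a $\delta/4$ fraction of the regions.*

*(b) At a.e. $\theta$ where it is execution-correct, it is equivalent to the reference.*

*(c) We have $m=n$, and at a.e. $\theta$ where it is execution-correct, it is a transpose of the reference.*

Call a distribution with a density **balanced** if it gives every region probability $1/\binom{m+n}{m}$. To sample one, choose $B$ uniformly, draw positive $\beta,\gamma$ from any density, and solve for $\theta$.

**Corollary 3.4.** *Fix a candidate as in Theorem 3.3, and draw $k\ge4\delta^{-1}\ln(1/\varepsilon)$ independent balanced samples. With probability at least $1-\varepsilon$, either the candidate returns a wrong optimum on some sample, or on every sample it is equivalent to the reference or (only if $m=n$) a transpose of it.*

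For $m=n$ we have $\delta>1/4$, so $\lceil16\ln(1/\varepsilon)\rceil$ runs suffice at every size. The proofs are in Appendix B.5.

**Remark (Realistic data).** Theorem 3.3 does not require correctness on data with unnatural signs. In production planning we have $A>0$, $b>0$ and $c<0$. These data meet every region except that of the slack basis: take $\gamma_j$ small on the nonbasic structural columns and equal to $1$ on the nonbasic slacks. Since $\delta\binom{m+n}{m}=\binom{m+n-2}{m-1}\ge6$, correctness on these data already excludes (a).

## 4. Counterexample Construction and Tightness Analysis

We ask whether better sampling could reduce the number of runs, whether transposition could be ruled out, and whether the hypotheses of Theorem 3.2 are needed.

### 4.1. Limits of Solver-Based Evaluation

**Theorem 4.1.** *Let $A$ be generic and $\eta>0$. Fix any distribution on solvable data that has a density.*

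*(i) Some candidate of shape $(m,n)$ is execution-correct with probability at least $1-\delta-\eta$, yet almost surely is neither equivalent to the reference nor a transpose of it.*

*(ii) Some candidate of shape $(n,m)$, with polynomial coefficients, is with probability at least $1-\eta$ a transpose of the reference and not equivalent to it.*

By (i), the guarantee of Corollary 3.4 requires $(1-\delta)^k\le\varepsilon$ under every sampling density. Since $\delta\le3/10$, the number of runs in that corollary is optimal within a constant factor.

By (ii), case (c) cannot be removed. When $m=n$, a transposed model can be correct with probability arbitrarily close to one, although Theorem 3.2 shows that it cannot be exact. The proof is in Appendix B.7.

### 4.2. Limits of Structure-Based Evaluation

Example C.1 gives, for generic $A$ with negative entries, a continuum of pairwise inequivalent exact candidates with $m+n+1$ inequalities. No finite list of references covers them. Example C.2 gives an exact, inequivalent candidate with only $m+n$ inequalities for $A=I$. Hence neither the size bound nor genericity can simply be dropped from Theorem 3.2.

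## 5. Conclusion

For a generic LP reference and rational candidates of minimum size, optimal values on almost all real data determine the formulation on almost all solvable data. After normalization, isomorphism testing almost surely misses none of these candidates. For tableaux no larger than the reference's, $\Theta(\delta^{-1}\log(1/\varepsilon))$ independent random solver runs are necessary and sufficient for a structural certificate up to transposition.

We have not determined the best constant between $\delta/4$ and $\delta$. We also leave open whether Theorem 3.2 holds for indecomposable sparse references, such as transportation models.

## A. Related Work

**Modeling Equivalence Evaluation** The two correctness notions compared here come from Wang et al. (2026). EquivaMap (Zhai et al., 2025) and SOVER (Bhattacharyya & Baranwal, 2026) verify mappings proposed by a language model. ModelEquivBench (Zhu & Xu, 2026) and ReformMatch (Nguyen et al., 2026) search restricted families of mappings and check them exactly. FLARE (Robbins et al., 2026) produces formal proofs that hold for all data. These methods handle integer variables and larger reformulations, which we do not. Their guarantees concern the mappings they find, whereas Theorem 3.2 proves that a mapping must exist. The normal form is a routine rescaling of the optimal dictionary, and we claim no novelty for it.

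**Solver-Based Testing** The closest work on detection limits is by Li & Hai (2026). They derive reference-free tests from sensitivity analysis and identify which of several specified error classes those tests detect. Theorem 3.3 uses a reference, and it bounds the detection probability uniformly over all rational candidates of the given size.

**Lower Bounds from Sign Conditions** Theorem 3.1 adapts the bound of Rabin (1972) on the number of sign tests needed to certify simultaneous positivity; see also Montaña et al. (1994). Lemma B.1 is an elementary form of the fan argument from real algebraic geometry (Andradas et al., 1996). We apply it separately to primal and dual feasibility.

**Reconstruction from Unlabeled Values** Boutin & Kemper (2004) recover a generic point set from its unlabeled distances by recognizing a polynomial relation on small subconfigurations. Gortler et al. (2019) treat incomplete sets of distances. We borrow the idea of recovering labels from such a relation. Ours is the classical involution relation for quadrilateral sets (Richter-Gebert, 2011). Octahedra in basis graphs appear in Maurer (1973), and the closure rule in Lemma B.5 is that of the linear subclasses of Crapo (1965).

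## B. Proofs

### B.1. Proof of Lemma 2.5

(i) If $\beta>0$ and $\gamma>0$, the basic solution is the only optimal solution and has support $B$. Thus $B$ is the only optimal basis, and an equivalence preserves it. Scaling each $z_e$ by $\lambda_e>0$ replaces $(\beta_i,\gamma_j,t_{ij})$ by $(\lambda_i\beta_i,\gamma_j/\lambda_j,\lambda_it_{ij}/\lambda_j)$, which leaves $N$ unchanged. Conversely, the coordinates $z_i/\beta_i$ and $\gamma_jz_j$ turn (3) into the normal form, with the optimum added to the objective.

(ii) On $R_B$, the $\beta_i$ and $\gamma_j$ are independent coordinates, and the $t_{ij}$ are nonzero constants. So almost everywhere $N$ has distinct entries, distinct row sums and distinct column sums. One WL round then gives every row and column its own color. If sign bounds are encoded as rows, a second round separates them too. An instance whose nodes are all uniquely colored is SD. ∎

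### B.2. Proof of Theorem 3.1

For $\sigma\in\{\pm1\}^{m+n}$, call the coordinatewise product $\sigma\theta$ a *reflection* of $\theta$.

**Lemma B.1.** *Fix an ordering of the coordinates, a number $\rho>0$, a null set $Z$ and a finite set $\Phi\subset K\setminus\{0\}$. There is a point $\theta>0$ with $\theta_{k+1}<\rho\theta_k$ for all $k$ such that:*

1. *no reflection of $\theta$ lies in $Z$;*
2. *every $\varphi\in\Phi$ is defined and nonzero at all reflections of $\theta$;*
3. *for every $\varphi\in\Phi$, the map $\sigma\mapsto\operatorname{sign}(\varphi(\sigma\theta)/\varphi(\theta))$ is a group homomorphism.*

*Proof.* Passing to numerators and denominators, assume that $\Phi$ consists of polynomials. Let the integer $r\ge2$ exceed their degrees, and set $\theta_k=u_k\tau^{r^k}$ with $u_k\in[1,2]$. Distinct monomials have distinct orders in $\tau$. For small $\tau>0$, one term of each polynomial therefore dominates the sum of the others, uniformly in $u$ and $\sigma$. This gives 2, 3 and the ratio bounds. Choosing $u$ outside a null set gives 1. ∎

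Let $\Phi$ consist of the candidate's nonzero basis determinants, dictionary entries and basis values. Let $Z$ be the set where exactness or the reduction to (2) fails. Take $\theta=(b,c)>0$ from Lemma B.1.

The reference optimum at $\theta$ is $0$, so the candidate has an optimal basis $B$ of value $0$ there. By the choice of $\Phi$, we have $w(B)=0$ identically. Likewise, each $\beta_i$ and $\gamma_j$ is either identically zero or positive at $\theta$.

Suppose $m'<m$. The reflections of $b$ form a group of order $2^m$, and the $\beta_i$ define at most $m'$ homomorphisms on it. Some nontrivial reflection of $b$ therefore keeps $\beta\ge0$, so the candidate's optimum there is at most $0$. In the reference, $x=0$ is now infeasible while $c>0$. Its optimum is positive or $+\infty$, a contradiction.

Suppose $n'<n$. In the same way, some nontrivial reflection of $c$ keeps $\gamma\ge0$, so the candidate's optimum there is at least $0$. In the reference, $b>0$ and some $c_j<0$. A small positive $x_j$ is then feasible and has negative cost, a contradiction. ∎

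### B.3. Proof Preparation for Theorems 3.2 and 3.3

From now on $A$ is generic. Two $r$-sets are *adjacent* if they share exactly $r-1$ elements. An **octahedron** consists of the six sets $T\cup P$, where the *base* $T$ has $r-2$ elements and $P$ ranges over the pairs in a 4-set disjoint from $T$. Two of its members are *antipodal* if their pairs are disjoint.

Three pairs $(u_k,u_k')$ in $K$ are **in involution** if the quadratics $(s-u_k)(s-u_k')$, $k=1,2,3$, are linearly dependent over $K$. Expanding the determinant of their coefficients shows that this is equivalent to
$$(u_1-u_2')(u_2-u_3')(u_3-u_1')=-(u_1'-u_2)(u_2'-u_3)(u_3'-u_1).\tag{5}$$

For a standard form (2) with $m$ rows and any $m$-set $B$, put
$$p_B(s)=\det\begin{pmatrix}G_B&h\\ \kappa_B^\top&s-d\end{pmatrix}.$$
If $B$ is a basis, then $p_B(s)=\det(G_B)\,(s-w(B))$. Otherwise $p_B$ does not depend on $s$. These determinants are maximal minors of one matrix, and all use its last column. On an octahedron with antipodal pairs $(B_k,B_k')$, the three-term Grassmann–Plücker identity gives
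$$p_{B_1}p_{B_1'}\pm p_{B_2}p_{B_2'}\pm p_{B_3}p_{B_3'}=0.\tag{6}$$
So the values on an octahedron of bases are in involution. We prove the converse for the reference.

**Lemma B.2.** *For distinct reference bases $B,C$, the bilinear form $v(B)-v(C)$ has rank $|B\setminus C|$ and, even up to a scalar, determines $\{B,C\}$. It is irreducible unless $B$ and $C$ are adjacent. In that case it is a multiple of $X_{B\cap C}(b)\,Y_{B\cup C}(c)$, where the linear forms $X_I$ and $Y_U$ are pairwise nonproportional.*

*Proof.* Let $\Pi_Bb$ be the basic solution of $B$, and let $\Delta=\Pi_B-\Pi_C$. Then $\Delta$ maps into $\ker G$, and $v(B)-v(C)=\kappa^\top\Delta b$. As $c$ varies, $\kappa$ runs through all linear functionals on $\ker G$. So the form determines $\Delta$ and has the same rank.

The kernel of $\Delta$ is the span of the columns in $B\cap C$, which gives the rank. Since any $m$ columns are independent, this span determines $B\cap C$.

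For $k\in B\setminus C$, the vector $\Delta G_k$ is a nonzero element of $\ker G$ supported in $C+k$, so its support is exactly $C+k$. The same holds with $B$ and $C$ exchanged. Hence $B\cup C$ is the union of the supports in the image of $\Delta$, and
$$\{B,C\}=\{\operatorname{supp}(\Delta G_k)-k:\ k\in(B\cup C)\setminus(B\cap C)\}.$$

A nonzero bilinear form factors only if it has rank one. For that case, let $X_I$ be a nonzero linear form vanishing on the $m-1$ columns in $I$. Let $Y_U=\kappa^\top z_U$, where $z_U\in\ker G$ has support $U$ and $|U|=m+1$. The kernel and image of $\Delta$ give the factorization. Distinct sets $I$ span distinct hyperplanes, and distinct sets $U$ give nonproportional vectors $z_U$. ∎

**Lemma B.3.** *The map $v$ is injective. Six distinct reference bases, grouped in pairs $(B_k,B_k')$, have values in involution if and only if they form an octahedron with these antipodal pairs.*

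*Proof.* Injectivity follows from Lemma B.2, and the "if" direction from (6). Now assume (5). Its six factors come from six different pairs of bases. If $B_1$ and $B_2'$ were not adjacent, the factor $u_1-u_2'$ would be irreducible. By unique factorization in $\mathbb R[\theta]$, it would be proportional to a factor on the right, contrary to Lemma B.2. By symmetry, any two bases from different pairs are adjacent.

Suppose $B_1$ and $B_1'$ are also adjacent. Each common neighbor either contains $B_1\cap B_1'$ or lies in $B_1\cup B_1'$, and neighbors of different kinds are not adjacent. The other four bases are connected under adjacency, so they are all of one kind. For the first kind, distinct pairs among the six bases have distinct unions, so the $Y$-factors on the two sides of (5) differ. For the second kind, distinct pairs have distinct intersections, so the $X$-factors differ. Both cases contradict unique factorization.

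Thus $|B_1\setminus B_1'|=2$, and likewise for the other two pairs. The sets $B_1,B_1'$ have exactly four common neighbors, and these complete an octahedron. ∎

Let $V$ be the set of reference values, and fix a candidate of shape $(m,n)$. Complementation maps octahedra to octahedra and preserves antipodes. So (6) and Lemma B.3 remain true if either model is re-indexed by the complements of its sets. The next two lemmas use only these facts, and hold under any such re-indexing.

**Lemma B.4.** *(i) If a candidate octahedron consists of bases with six distinct values in $V$, then the reference sets with these values form an octahedron with the same antipodal pairing.*

*(ii) Fix an antipode-preserving bijection from a candidate octahedron to a reference octahedron. If five members are bases with the same values as their images, then so is the sixth.*

*Proof.* Part (i) follows from (6) and Lemma B.3.

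For (ii), let $Q_k=(s-u_k)(s-u_k')$ be the reference quadratics, and let the sixth member $B$ correspond to $u_1'$. The polynomials $Q_2,Q_3$ are independent, so by (6), $(s-u_1)p_B(s)$ is a nonzero element of their span. So is $Q_1$. The elements of that span vanishing at $u_1$ form a line, because $Q_2(u_1)\neq0$. Hence $p_B$ is a nonzero multiple of $s-u_1'$. ∎

### B.4. Recovering the Labels

An **interval** $J=[C,F]$ consists of all candidate index sets $B$ with $C\subseteq B\subseteq F$, whether or not they are bases. Its *shape* is $(|B\setminus C|,|F\setminus B|)$, and its *defect* is
$$\operatorname{def}(J)=1-\frac{|\{w(B):B\in J\text{ is a basis}\}\cap V|}{|J|}.$$
Choose one *representative* basis in $J$ for each value of $V$ attained there. The defect is then the fraction of members that are not representatives.

We call $J$ **matched** if all its members are bases and there are a set $C^*\subseteq E$ and an injection $g:F\setminus C\to E\setminus C^*$ with
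$$w(B)=v\big(C^*\cup g(B\setminus C)\big)\qquad\text{for all }B\in J.$$

**Lemma B.5.** *Let $J=[C,F+e]$, with $e\notin F$, have shape $(\mu,\nu)$, where $\mu\ge2$ and $\nu\ge3$. If $[C,F]$ is matched and $\operatorname{def}(J)\le\delta(\mu,\nu)/4$, then $J$ is matched.*

*Proof.* Identify $F_0=F\setminus C$ with its image under $g$, and omit $C$ and $C^*$ from the arguments of $w$ and $v$. Put $L=|F_0|=\mu+\nu-1$. The members of $[C,F]$ have distinct values in $V$, so we may choose all of them as representatives.

Below, $S$ and $T$ denote subsets of $F_0$ of sizes $\mu-1$ and $\mu-2$. The *star* of $T$ consists of the $\nu+1$ sets $S\supset T$. We say that:

- $S$ is *good* if $S+e$ is a representative;
- $T$ is *active* if its star contains at least three good sets;
- $S$ is *rich* if at least half of its subsets $T$ are active.

For $f\in E\setminus(C^*\cup F_0)$, let $\mathcal A_f$ consist of the sets $S$ for which $S+e$ is a basis with $w(S+e)=v(S+f)$. These families are disjoint, because $v$ is injective. We must show that one of them contains every $S$.

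**Claim 1: Rich sets exist, and no element lies in all of them.**

The sets $S+e$ form a $\mu/(\mu+\nu)$ fraction of $J$. So the fraction of sets $S$ that are not good is at most $\nu/(4L)$. The star of an inactive $T$ contains at least $\nu-1\ge(\nu+1)/2$ such sets. By double counting, at most a $\nu/(2L)$ fraction of the sets $T$ are inactive. Counting again, less than a $\nu/L$ fraction of the sets $S$ are not rich. The rich fraction therefore exceeds $(\mu-1)/L$, which is the fraction containing any given element.

**Claim 2: If two members of a star lie in $\mathcal A_f$, then all its members do.**

Let $T+a$ and $T+a'$ lie in $\mathcal A_f$, and let $T+a''$ be a third member. Apply Lemma B.4(ii) to the octahedra with base $T$ on $\{a,a',a'',e\}$ and on $\{a,a',a'',f\}$.

**Claim 3: The star of an active $T$ lies in some $\mathcal A_f$.**

Let $T+a$, $T+a'$ and $T+a''$ be good. The octahedron with base $T$ on $\{a,a',a'',e\}$ consists of representatives. By Lemma B.4(i), its values come from a reference octahedron. That octahedron contains $T+a+a'$, $T+a+a''$ and $T+a'+a''$, so it has base $T$ and 4-set $\{a,a',a'',f\}$ for some $f\notin C^*$.

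Comparing antipodes gives $w(T+a+e)=v(T+a+f)$, and likewise for $a'$. If $f$ were in $F_0$, this value would already have a representative in $[C,F]$. So $f\notin F_0$, and Claim 2 applies.

**Claim 4: Let $U\subsetneq S$, and suppose the star of $S-a$ lies in $\mathcal A_f$ for every $a\in S\setminus U$. Then every $S'\supseteq U$ lies in $\mathcal A_f$.**

Use induction on $|S\setminus S'|$. The hypothesis covers the values $0$ and $1$. Otherwise choose distinct $a,a'\in S\setminus S'$ and some $a''\in S'\setminus S$. The sets $S'-a''+a$ and $S'-a''+a'$ contain $U$ and are closer to $S$, so they lie in $\mathcal A_f$. Apply Claim 2 to the star of $S'-a''$.

To finish, call $U\subseteq F_0$ a *core* if $|U|\le(\mu-1)/2$ and all $S\supseteq U$ lie in a single $\mathcal A_f$. Every rich $S$ contains a core, namely $U=\{a\in S: S-a\text{ is inactive}\}$. Indeed, the stars of its active subsets all contain $S$, so by Claim 3 they lie in the same $\mathcal A_f$, and Claim 4 applies.

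The intersection of two cores $U_1,U_2$ is a core. To see this, choose $S\supseteq U_1\cup U_2$, which shows that both cores have the same $f$. For $a\in S\setminus(U_1\cap U_2)$, the set $S-a$ contains $U_1$ or $U_2$, so its star lies in $\mathcal A_f$. Claim 4 applies again.

The intersection of all cores is therefore a core contained in every rich set. By Claim 1 it is empty. So one $\mathcal A_f$ contains every $S$, and setting $g(e)=f$ matches $J$. ∎

**Proposition B.6.** *Suppose that at least a $1-\delta/4$ fraction of the values in $V$ are basis values of a candidate of shape $(m,n)$. Then every $m$-set of its columns is a basis. Moreover, its columns can be identified with $E$ so that either*

1. *$w(B)=v(B)$ for all $B$, or*
2. *$m=n$ and $w(B)=v(E\setminus B)$ for all $B$.*

*Proof.* Every member of an interval $[C,F]$ lies in the same number of subintervals $[C,F-e]$, $e\in F\setminus C$. Averaging the fraction of nonrepresentatives shows that one of these has no greater defect. The same holds for the subintervals $[C+e,F]$.

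Start with the interval of all $m$-sets. Repeatedly lower a largest coordinate of the shape in this way until the shape is $(2,2)$. For $\nu\ge\mu$ and $\nu\ge3$,
$$\frac{\delta(\mu,\nu-1)}{\delta(\mu,\nu)}=\frac{(\nu-1)(\mu+\nu)}{\nu(\mu+\nu-2)}\ge1.$$
Since $\delta(\mu,\nu)$ is symmetric, every interval of shape $(\mu,\nu)$ in this chain has defect at most $\delta(\mu,\nu)/4$.

The last interval is an octahedron with defect at most $1/12$, hence zero. Lemma B.4(i) gives a bijection to a reference octahedron that preserves values and antipodes. There are $48$ antipode-preserving bijections between two octahedra. Of these, $24$ come from bijections of the 4-sets, and the other $24$ are those followed by the antipodal map. In the first case the interval is matched to $v$. In the second it is matched to the re-indexed reference $X\mapsto v(E\setminus X)$, defined on $n$-sets.

Now climb the chain using Lemma B.5. When the first coordinate grows, apply the lemma after complementing both models. This exchanges the two coordinates and preserves both defect and being matched.

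At the top, $g$ is an injection on $m+n$ columns. So it is a bijection and $C^*=\emptyset$. In the second case it sends $m$-sets to $n$-sets, which forces $m=n$. ∎

### B.5. Proof of Theorem 3.3 and Corollary 3.4

If the candidate does not fail $R_B$, then one of its finitely many basis values equals $v(B)$ on a set of positive measure, and hence identically. So if (a) is false, at least a $1-\delta/4$ fraction of $V$ occurs among its basis values.

A candidate of shape smaller than $(m,n)$ has at most $\frac{\max(m,n)}{m+n}|V|$ bases. It misses a fraction of at least $\frac{\min(m,n)}{m+n}\ge\delta$ of $V$. Thus the shape is $(m,n)$, and Proposition B.6 applies.

For a.e. $\theta$, all $m$-sets remain bases and their values are pairwise distinct. By (4), no $\beta_i$ or $\gamma_j$ then vanishes. If the two optima agree at such a $\theta$, the two optimal bases have the same value, so they correspond under Proposition B.6. By (4), the normal matrix at an optimal basis $B$ is
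$$N_{ij}=\frac{1}{w(B-i+j)-w(B)}.$$
In case 1 the two normal matrices coincide, which gives (b) by Lemma 2.5. In case 2 they are transposes, which gives (c).

For the corollary, a candidate satisfying (a) passes all $k$ samples with probability at most $(1-\delta/4)^k\le\varepsilon$. Under (b) or (c), the conclusion holds almost surely. ∎

### B.6. Proof of Theorem 3.2

By Theorem 3.1 the shape is $(m,n)$. No region is failed, so Proposition B.6 applies. By Appendix B.5, it suffices to exclude case 2.

Assume case 2. Let $B_0$ be the slack basis of the reference, whose dictionary is $(t,\beta,\gamma)=(A,b,c)$ with value $0$. Let $\beta'_j$ for $j\notin B_0$ and $\gamma'_i$ for $i\in B_0$ be the candidate's dictionary entries at $E\setminus B_0$. They are nonzero in $K$ by (4).

We apply Lemma B.1 to these functions, with $Z$ containing the exceptional sets for exactness and for Appendix B.5. At the resulting point $\theta>0$, the basis $B_0$ is optimal for the reference. So $E\setminus B_0$ is optimal for the candidate, and all $\beta'_j$ and $\gamma'_i$ are positive there.

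**Case I: Some column $j$ of $A$ has negative entries in two rows $i_1,i_2$.**

Order the coordinates so that $b_{i_1},b_{i_2},c_j$ are the smallest, and take $\rho$ small. Consider any of the three nontrivial reflections of $(b_{i_1},b_{i_2})$. Choose $i\in\{i_1,i_2\}$ to maximize $b_i/a_{ij}$. This maximum is positive.

Pivot on $(i,j)$. Then $\tilde\beta_j=b_i/a_{ij}>0$ and $\tilde\gamma_i=-c_j/a_{ij}>0$. The other of the two rows has a nonnegative basic entry by the choice of $i$. All remaining entries of $\tilde\beta$ and $\tilde\gamma$ stay positive because $\rho$ is small. So $B_0-i+j$ is optimal and has positive value.

The candidate's optimal basis is therefore $(E\setminus B_0)-j+i$. By (4), its value is $-\beta'_j\tilde\gamma'_j$ with $\tilde\gamma'_j\ge0$. Hence $\beta'_j<0$. Thus $\beta'_j$ changes sign under all three nontrivial elements of $\{\pm1\}^2$, which no homomorphism allows.

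**Case II: Every column has at most one negative entry.**

Since $m=n\ge3$, some row $i$ has positive entries in two columns $j_1,j_2$. Make $b_i,c_{j_1},c_{j_2}$ the smallest coordinates. At a nontrivial reflection of $(c_{j_1},c_{j_2})$, choose $j\in\{j_1,j_2\}$ to minimize $c_j/a_{ij}$. This minimum is negative.

After a pivot on $(i,j)$, we again have $\tilde\beta_j>0$ and $\tilde\gamma_i>0$. The other of the two columns has a nonnegative reduced cost by the choice of $j$, and the remaining entries stay positive. So $B_0-i+j$ is optimal and has negative value.

By (4), the candidate's optimum is $\tilde\beta'_i\gamma'_i$ with $\tilde\beta'_i\ge0$. Hence $\gamma'_i<0$ at all three reflections, and the same contradiction follows. ∎

### B.7. Proof of Theorem 4.1

(i) Call $B$ *exposed* to an ordered pair $(e,f)$ if $e\in B$ and $f\notin B$. Each basis is exposed to exactly a $\delta$ fraction of the ordered pairs of distinct columns. So for some pair, the exposed regions have total probability at most $\delta$.

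In the reference's standard form, replace $(G_e,\kappa_e)$ by $(G_e+\tau G_f,\ \kappa_e+\tau\kappa_f)$. This candidate has shape $(m,n)$. An unexposed basis keeps its value, since it either omits $e$ or undergoes a column operation. At each $\theta\in R_B$, the basis $B$ stays optimal for all small $\tau$. By dominated convergence, the probability of a wrong optimum is at most $\delta+\eta$ for small $\tau>0$.

By multilinearity of $p_B$, an exposed basis $S+e$ now has value
$$\frac{q\,v(S+e)+\tau q'\,v(S+f)}{q+\tau q'}$$
for nonzero real constants $q,q'$. This expression is injective in $\tau$, so we can choose a small $\tau$ for which it is not in $V$. Then for a.e. $\theta$ the candidate has a basis value that the reference lacks.

The basis values of a nondegenerate instance are its optimum plus the numbers $\mathbf 1^\top(N')^{-1}\mathbf 1$, where $N'$ runs over the nonsingular square submatrices of $N$, including the empty one. This set is unchanged by permutation and transposition. So the candidate is almost surely neither equivalent to the reference nor a transpose of it.

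(ii) Choose compact subsets of the regions with total probability at least $1-\eta$. They are disjoint. By the Stone–Weierstrass theorem, there are polynomials $\pi_e(\theta)$ that, on the subset chosen in $R_B$, are negative for $e\in B$ and positive for $e\notin B$.

With $G=[A\ I]$ and $\kappa=(c,0)$, put $y=\kappa+G^\top\lambda$ and take the candidate
$$\min_{\lambda\in\mathbb R^m}\ -b^\top\lambda\quad\text{s.t.}\quad\pi_e(\theta)\,y_e\ge0\quad(e\in E).$$
It has shape $(n,m)$. In terms of the reference dictionary at $B$,
$$y_j=\gamma_j-\sum_{i\in B}t_{ij}(-y_i)\quad(j\notin B),\qquad -b^\top\lambda=v(B)+\sum_{i\in B}\beta_i(-y_i).$$
On the subset chosen in $R_B$, the candidate's slacks are positive multiples of $-y_i$ for $i\in B$ and of $y_j$ for $j\notin B$. The display is thus an optimal dictionary with value $v(B)$ and normal matrix $N^\top$. Almost surely $N$ has distinct entries, and then $N^\top$ is not a row and column permutation of $N$. ∎

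## C. Examples

**Example C.1 (One more inequality).** Let $A$ be generic with negative entries, so that (1) is a diet problem. The point $x^\circ$ with $x^\circ_1=\sum_i(1+b_i^2)/|a_{i1}|$ and all other coordinates zero is feasible for every $\theta$. For $\tau>0$, add the inequality
$$c^\top x\le c^\top x^\circ+\tau.$$
No optimum changes, so this candidate is exact. Almost all solvable data have $c>0$. There the new inequality is not redundant, and the largest objective value on the feasible set is $c^\top x^\circ+\tau$. Equivalence preserves this quantity, so different values of $\tau$ give inequivalent instances.

**Example C.2 (Singular submatrices).** Let $A=I_2$. Put $\alpha_k=b_kc_k$ and $\omega=1/(4(1+\alpha_1^2+\alpha_2^2))$, and consider
$$\min\ c^\top x\quad\text{s.t.}\quad x\ge0,\quad x_1\le b_1\big(1+\omega(c^\top x-\alpha_1)\big),\quad x_2\le b_2\big(1-\omega(c^\top x-\alpha_2)\big).$$
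Assume $\alpha_1\alpha_2\neq0$. Write $x_k=b_k\xi_k$, $p=\omega\alpha_1$ and $q=\omega\alpha_2$, so that $0<|p|,|q|\le1/8$. At a feasible point, $\xi_k$ lies between $0$ and $r_k$, where
$$r_1=1+p(\xi_1-1)+q\xi_2,\qquad r_2=1-p\xi_1-q(\xi_2-1).$$
Since $|r_k-1|\le(2\|\xi\|_\infty+1)/8$, we get $\|\xi\|_\infty\le3/2$ and then $r_k\ge1/2$. The constraints $0\le x_k\le b_kr_k$ are therefore infeasible if some $b_k<0$, as in the reference.

If $b>0$, the feasible set is the quadrilateral with vertices $(0,0)$, $(1,0)$, $(0,1)$ and $(1+q,1-p)$ in the coordinates $\xi$. Their objective values are $0$, $\alpha_1$, $\alpha_2$ and $\alpha_1+\alpha_2$, the same as for the reference rectangle. So the candidate is exact. The quadrilateral is not a parallelogram, so the instances are not equivalent.

Appending variables $0\le x_k\le b_k$ with costs $c_k$, and leaving the first four inequalities unchanged, gives the same conclusion for $A=I_n$ with any $n\ge3$.
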